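# The smallest Bellman error in model-based approximate optimal tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based reinforcement learning for optimal tracking, an actor and a critic are trained to minimize the supremum of a Bellman error computed from an identified model. If that model cannot follow the reference exactly, the error need not tend to zero as the networks grow. This paper determines its limit, for separately weighted actors and critics, where the actor must steer the model into the operating domain. Provided the closed orbits of the reference generator form no continuum of bounded period, the limit equals the worst-case average cost of the best time-varying feedback that repeats whenever the reference does. The proviso is necessary for the formula to hold for all error models. For models whose trajectories can be tracked by feedback, the formula reduces, on large domains, to an open-loop problem. Closed orbits can hold the error above the optimal average cost, and an auxiliary oscillator removes this excess. In an explicit example, the limit is discontinuous at every rational frequency ratio of the reference.

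## I. Introduction

The value function of an infinite-horizon tracking problem depends on time, which does not range over a compact set. Reinforcement learning (RL) methods therefore replace time by the state of an autonomous system that generates the reference. The value function and the policy are then approximated as functions of that state and the tracking error (cf. [1]–[3]).

Kamalapurkar, Andrews, Walters, and Dixon [1] extend this approach to plants with unknown drift. An identified drift supplies both the steady-state controller and a Bellman error (BE) that can be evaluated away from the trajectory. For a given identified model, the stated objective is to minimize the supremum of this BE over the actor and critic weights while maintaining stability. The true plant is assumed to satisfy a matching condition, which says that it can follow the reference exactly. If the plant is underactuated, an arbitrarily small identification error can destroy that property in the model. The analysis in [1] absorbs the identification error into an ultimate bound and does not evaluate the minimum.

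This paper asks what that minimum is when the networks are allowed to grow. The answer, called the *floor*, also measures what is lost when time is replaced by the reference state.

The closest result is that of Tobasco, Goluskin, and Doering [4]. For a fixed smooth vector field, they show that auxiliary functions give sharp upper bounds on long-time averages. In the present terms, this evaluates the best critic for a given actor. Feedback design by minimization of such bounds is studied in [5], but the value attainable over all continuous feedback laws is not characterized there. Linear programming duality for average cost control [6] concerns open-loop controls, whose optimal cost can lie strictly below the floor (Section VII).

It is also known that continuous static feedback can be weaker than time-varying feedback [7], [8], and that unsteady operation can outperform every steady state [9]. Those comparisons involve a controller that has either no clock or a perfect one. A tracking policy lies between the two, since it observes a reference that may be periodic, quasiperiodic, or chaotic. No exact evaluation of this intermediate case appears to be available.

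For actors that steer the identified model into the operating domain, three results are obtained.

1. The floor equals the worst-case average cost of the best time-varying feedback that shares the periods of the reference, provided the generator has no continuum of closed orbits of bounded period. This condition is necessary and sufficient for the formula to hold for all error models. Neither controllability nor smoothness of a value function is assumed.
2. If, in addition, trajectories of the model can be tracked by feedback, then the floor on large ball-like domains is given by an open-loop problem. An example is solved in closed form.
3. Supplying the networks with the state of a two-frequency oscillator removes the periodicity constraint, for every generator.

## II. Problem formulation

Consider a plant $\dot x=f(x)+g(x)u$, a reference $\dot x_d=h_d(x_d)$, and a fixed estimate $\hat f$ of the drift. As in [1], let $g$ have full column rank and pseudoinverse $g^+$, and let $\hat u_d\triangleq g^+(x_d)(h_d(x_d)-\hat f(x_d))$. With $e\triangleq x-x_d$, $\mu\triangleq u-\hat u_d$, and $w\triangleq x_d$, the identified model is
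$$\dot e=A(e,w)+D(e,w)\mu,\qquad \dot w=h(w),\tag{1}$$
where $D=g(e+x_d)$, $A=\hat f(e+x_d)+D\hat u_d-h_d$, and $h=h_d$.

Only the form (1) is used below. Thus $e\in\mathbb R^n$, $w\in\mathbb R^q$, $\mu\in\mathbb R^m$, and $A$, $D$, $h$ are arbitrary locally Lipschitz functions. The local cost is $r(e,\mu)\triangleq Q(e)+\mu^TR\mu$, where $Q$ is continuous and positive definite, and $R=R^T\succ0$. With $\zeta\triangleq(e,w)$, the BE of a critic $V$ and an actor $\mu$ is
$$\hat\delta(\zeta;V,\mu)\triangleq r(e,\mu(\zeta))+\nabla_eV\,\big(A+D\mu(\zeta)\big)+\nabla_wV\,h.\tag{2}$$

The operating domain is $\mathcal C\triangleq\mathcal B\times K$. Here $K$ is a nonempty compact invariant set of the generator, such as the limit set of the desired trajectory, and $\phi_t:K\to K$, $t\in\mathbb R$, denotes the flow. The set $\mathcal B=\{e\mid b(e)\le0\}$ is nonempty and compact, where $b$ is smooth and $\nabla b\ne0$ on $\{b=0\}$.

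A map $k:\mathcal B\to\mathbb R^m$ is called *inward at* $w$ if
$$\nabla b(e)\big(A(e,w)+D(e,w)k(e)\big)<0\quad\text{whenever } b(e)=0.\tag{3}$$
Convex combinations of such maps are inward at $w$. A *policy* is a continuous map $\mu:\mathcal C\to\mathbb R^m$, Lipschitz in $e$ uniformly in $w$, such that $\mu(\cdot,w)$ is inward at every $w\in K$. Every policy makes $\mathcal C$ forward invariant.

**Assumption 1.** There exists a policy $\mu_0$.

Let $\sigma_1,\sigma_2,\dots$ be $C^2$ functions of $\zeta$ whose span is dense in the $C^1$ norm on compact sets. Monomials are an example. For $W\in\mathbb R^L$, let $V_W\triangleq\sum_{i\le L}W_i\sigma_i$. The actor derived from a function $V$ is
$$\mu_V\triangleq-\tfrac12R^{-1}D^T(\nabla_eV)^T,\tag{4}$$
which minimizes (2) pointwise. Actor weights $W_a$ are *admissible* if $\mu_{V_{W_a}}$ is a policy. The floor of the objective in [1] is
$$\mathcal E\triangleq\lim_{L\to\infty}\ \inf_{\substack{W_c,W_a\in\mathbb R^L\\ W_a\text{ admissible}}}\ \sup_{\zeta\in\mathcal C}\big|\hat\delta(\zeta;V_{W_c},\mu_{V_{W_a}})\big|.\tag{5}$$

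*Remark 1.* Admissibility is the form given here to the stability requirement. Without such a requirement, the BE carries little information. For the scalar system $\dot e=\mu$, the divergent actor $\mu\equiv1$ has zero BE when $V'=-Q-R$.

## III. Bellman error and average cost

A *schedule* for $w\in K$ is a continuous map $k:[0,\infty)\times\mathcal B\to\mathbb R^m$, Lipschitz in $e$ uniformly on bounded time intervals, such that $k(t,\cdot)$ is inward at $\phi_tw$ for all $t$. Let $J_{[s,t]}(k,w)$ denote the cost accumulated on $[s,t]$ under $\mu=k(\tau,e)$ with reference $\phi_\tau w$, maximized over $e(s)\in\mathcal B$. This quantity is subadditive over adjacent intervals.

A policy $\mu$ defines a schedule $\mu(e,\phi_tw)$ for each $w$. Let $J_T(\mu)$ be the maximum of the corresponding costs $J_{[0,T]}$ over $w\in K$. By subadditivity,
$$\bar J(\mu)\triangleq\lim_{T\to\infty}\frac{J_T(\mu)}T=\inf_{T>0}\frac{J_T(\mu)}T.\tag{6}$$

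The following perturbation property is used repeatedly.

**(P)** On a bounded time interval, small changes in $w$ and uniformly small changes in $k$ preserve (3), and change the costs of all subintervals by uniformly small amounts. The statement about costs also holds if $k$ is replaced, on a set of times of small measure, by inward maps with a fixed bound.

Property (P) follows from the strictness of (3) and from Gronwall's inequality, which needs only the Lipschitz constant of the unperturbed schedule. For the schedules defined by one policy, the estimates are uniform in $w$.

Integration of (2) along closed-loop trajectories gives
$$\bar J(\mu)\le\sup_{\mathcal C}\hat\delta(\cdot\,;V,\mu)\tag{7}$$
for every policy $\mu$ and every $V\in C^1$. The next lemma is a two-sided Lipschitz version of the converse in [4]. The averaging argument is standard.

**Lemma 1.** *Let $\mu$ be a policy that is the restriction of a locally Lipschitz map on $\mathbb R^{n+q}$. Then $\inf_{V\in C^\infty}\sup_{\mathcal C}|\hat\delta(\cdot\,;V,\mu)|=\bar J(\mu)$.*

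*Proof.* Let $X$ be the closed-loop vector field, cut off outside a neighborhood of $\mathcal C$ so that it is globally Lipschitz, and let $\Phi_t$ be its flow. Given $\epsilon>0$, select $T$ with $J_T(\mu)\le(\bar J(\mu)+\epsilon)T$. Select a smooth $\tilde r$ within $\epsilon$ of $r(e,\mu(\zeta))$ on $\mathcal C$. The function
$$V_0\triangleq\frac1T\int_0^T(T-t)\,\tilde r\circ\Phi_t\,dt$$
is locally Lipschitz. Its derivative along the flow is the continuous function $\psi\triangleq\frac1T\int_0^T\tilde r\circ\Phi_t\,dt-\tilde r$. Since $r\ge0$,
$$-2\epsilon\le r+\psi\le\bar J(\mu)+3\epsilon\quad\text{on }\mathcal C.$$

By Rademacher's theorem, $\nabla V_0X=\psi$ almost everywhere. Let $V$ be a mollification of $V_0$ at scale $a$. Since $\nabla V_0$ is locally bounded and $X$ is Lipschitz, $\nabla VX$ differs on $\mathcal C$ from the mollification of $\psi$ by $O(a)$. Hence $|\hat\delta|\le\bar J(\mu)+4\epsilon$ for small $a$. The reverse inequality is (7). ∎

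The actors in (5) have the gradient form (4). The following result shows that this restriction costs nothing.

**Proposition 1.** *Under Assumption 1, $\mathcal E=\inf_\mu\bar J(\mu)$, where the infimum is over all policies. The same value is obtained from (5) if $W_c=W_a$ is imposed and the absolute value is omitted.*

*Proof.* By (7), both quantities are at least $\inf\bar J$. Let $\mu$ be a policy with $\bar J(\mu)<\eta$. By (6), (P), and the Stone–Weierstrass theorem, $\mu$ can be taken to be a polynomial. Lemma 1 gives a smooth $V$ with $\hat\delta(\cdot\,;V,\mu)<\eta$ on $\mathcal C$.

Select $a>0$ such that $\nabla b(A+D\mu)<0$ on $\{-a\le b\le0\}\times K$. Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,-a]$ and $\beta'(0)=1$. For $c>0$, let $U\triangleq V+c\,\beta(b(e))$. Then
$$\hat\delta(\cdot\,;U,\mu_U)\le\hat\delta(\cdot\,;U,\mu)\le\hat\delta(\cdot\,;V,\mu)<\eta\quad\text{on }\mathcal C.$$
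On $\{b=0\}$, with $\nu\triangleq D^T(\nabla b)^T$, completion of squares gives
$$\begin{aligned}\nabla b(A+D\mu_U)&=\nabla b(A+D\mu)+\nu^T(\mu_V-\mu)-\tfrac c2\nu^TR^{-1}\nu\\&\le\nabla b(A+D\mu)+\tfrac1{2c}(\mu_V-\mu)^TR(\mu_V-\mu).\end{aligned}$$
The right side is negative for large $c$.

Both strict inequalities persist when $U$ is replaced by a sufficiently close $C^1$ approximation $V_{W_a}$. This proves the second claim. By (7), $\bar J(\mu_{V_{W_a}})<\eta$. Lemma 1 and density then provide $W_c$ with $\sup_{\mathcal C}|\hat\delta(\cdot\,;V_{W_c},\mu_{V_{W_a}})|<\eta$, which proves the first claim. ∎

*Remark 2.* Persistent mismatch makes the floor positive. Let $d(w)\triangleq A(0,w)$. Under the matching condition of [1], $d$ is $(I-gg^+)(\hat f-f)$ evaluated at $x_d$. Suppose that $d\not\equiv0$ on $K$ and that $Q$ dominates a positive multiple of $\|e\|^2$ on $\mathcal B$. Let $d_1$ be the sum of the supremum norm and the Lipschitz constant of $d$ on $K$. Let $d_2$ be the supremum, over orbits, of the upper time average of $\|d\|^2$.

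Along closed-loop trajectories, the time derivative of $d^Te$ is almost everywhere at least $\|d\|^2-c\,d_1\sqrt r$. Here $c$ depends only on $Q$, $R$, bounds on $D$ and $h$, and a Lipschitz constant of $A$ in $e$. Averaging gives
$$\mathcal E\ge\big(d_2/(c\,d_1)\big)^2,$$
a bound that is homogeneous of degree two in $d$.

## IV. Synchronous feedback

A number $p>0$ is a *period* of $w$ if $\phi_pw=w$. An orbit that has a period is called *closed*. Equilibria are closed orbits with every period. The set
$$P_\ell\triangleq\{w\in K\mid w\text{ has a period }p\le\ell\}$$
is compact, since each of its points has a period in $[\ell/2,\ell]$.

A schedule for $w$ is *synchronous* if $k(t+p,\cdot)=k(t,\cdot)$ for every period $p$ of $w$. Define
$$\Lambda_s(w)\triangleq\inf_{k\text{ synchronous}}\ \limsup_{T\to\infty}\frac1TJ_{[0,T]}(k,w),\tag{8}$$
and let $\Lambda(w)$ be the same infimum over all schedules. The two agree unless the orbit of $w$ is closed.

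In (8), a separate controller is designed for each reference, with access to time. No continuity in $w$ and no uniformity of the transients is required. The next lemma shows that uniform transients can nevertheless be arranged.

**Lemma 2.** *Let Assumption 1 hold and let $\eta>\sup_K\Lambda_s$. There exist $M$ and $C_0$ such that every $w\in K$ has a synchronous schedule $k_w$ with $\|k_w\|\le M$ and*
$$J_{[s,s+\tau]}(k_w,w)\le\eta\tau+C_0,\qquad\forall s,\tau\ge0.\tag{9}$$

*Proof.* Fix $\eta'\in(\sup_K\Lambda_s,\eta)$. For each $w$ there exist $k$ and $T$ with $J_{[0,T]}(k,w)<\eta'T$. Let $\chi:[0,T]\to[0,1]$ be continuous, vanish at both endpoints, and equal one outside short end intervals. Define
$$v(t,e)\triangleq\chi(t)\big(k(t,e)-\mu_0(e,\phi_tw)\big).$$
By convexity and (P), if the end intervals are short enough, then for all $w'$ near $w$ the feedback $\mu_0(e,\phi_tw')+v(t,e)$ is inward on $[0,T]$ and costs less than $\eta'T$. Call this feedback a *block*.

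Finitely many of these neighborhoods cover $K$. The corresponding blocks agree with $\mu_0$ at their endpoints, so they can be concatenated continuously along any orbit. Let $c$ be the largest block length times a positive bound on $r$ under these blocks and under $\mu_0$.

If the orbit of $w$ is not closed, concatenate blocks indefinitely. An interval contains complete blocks and at most two partial ones, so its cost is at most $\eta'\tau+2c$.

If $w$ has least period $p>p_0\triangleq c/(\eta-\eta')$, concatenate blocks until the next would pass time $p$. Use $\mu_0$ on the remainder of $[0,p]$, and repeat periodically. An interval of length $\tau$ meets at most $\tau/p+2$ remainders. Its cost is at most $\eta'\tau+(\tau/p+4)c\le\eta\tau+4c$.

It remains to treat $P_{p_0}$. Let $\gamma\subset P_{p_0}$ be an orbit and let $w\in\gamma$. There exist a synchronous $k$ and a large period $p$ of $w$ with $J_{[0,p]}(k,w)\le\eta'p$. By periodicity, for some $T_\gamma$,
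$$\sup_sJ_{[s,s+T_\gamma]}(k,w)<\eta T_\gamma.$$
Since $k$ is synchronous, it defines a continuous function on $\mathcal B\times\gamma$. Approximate this function by a polynomial $\mu_\gamma$. By (P), there is a neighborhood $O_\gamma$ of $\gamma$ from which $\mu_\gamma$ is inward for time $T_\gamma$ and costs less than $\eta T_\gamma$.

The open sets $\{w'\mid\phi_{[0,p_0]}w'\subset O_\gamma\}$ cover $P_{p_0}$, so finitely many of them do. A point of $P_{p_0}$ in such a set has its whole orbit in $O_\gamma$. For that point, $\mu_\gamma$ defines a synchronous schedule satisfying (9), with constants that depend only on $\gamma$. Taking the largest of finitely many constants completes the proof. ∎

The following condition allows the controllers on different closed orbits to be selected independently.

**Assumption 2.** For every $\ell>0$, each connected component of $P_\ell$ is a single orbit.

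*Remark 3.* A compact connected metric space cannot be partitioned into at least two, and at most countably many, nonempty closed sets (Sierpiński's theorem [10, Sec. 6.1]). Hence Assumption 2 holds whenever $K$ contains at most countably many closed orbits. This covers a single periodic orbit, a torus with dense orbits, and chaotic sets whose closed orbits are hyperbolic.

## V. Recovery of time from the reference

A policy has no clock. To follow a schedule, it must infer from $w$ the time relative to some recognizable event. The events used here are crossings of small sections.

If $z\in K$ and $h(z)\ne0$, a *section* through $z$ is a set
$$S=\{w\in K\mid(w-z)^Th(z)=0,\ \|w-z\|<3\varrho\},$$
where $\varrho$ is so small that $h(\cdot)^Th(z)>0$ on the closed ball of radius $3\varrho$ about $z$. Given sections $S_1,\dots,S_I$, a *visit* of $w$ is a pair $(i,s)$, $s\in\mathbb R$, with $\phi_sw\in S_i$.

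Near a visit, the function $(\phi_sw-z)^Th(z)$ has a positive derivative in $s$ and is Lipschitz in $w$. Hence each visit continues uniquely to nearby points of $K$, and its time is a Lipschitz function of the point.

The next lemma selects visits that are neither too frequent nor too rare. It is a variant of the long thin covers of [11], [12]. The use of one greedy selection for each dimension, plus one, follows [12], where it is credited to Bartels and Sauer. The Lipschitz setting permits a short proof.

**Lemma 3.** *Let $H>0$, let $Y\subset K\setminus P_{2H}$ be compact, and let a neighborhood $U_z\subset K$ be given for each $z\in Y$. There exist finitely many sections $S_i\subset U_{z_i}$ through points $z_i\in Y$, and continuous compactly supported functions $\varphi_i:S_i\to[0,1]$, such that:*

*(a) Distinct visits of a point to the same section are more than $2H$ apart in time.*

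*(b) In any closed time interval of length $H$, each $w\in K$ has at most $q+1$ visits with $\varphi_i(\phi_sw)>0$.*

*(c) Each $w\in Y$ has a visit with $|s|<3H$ and $\varphi_i(\phi_sw)=1$.*

*Proof.* Every sufficiently small section through $z\in Y$ satisfies (a). Otherwise, there would be returns to shrinking sections at times $t_j\in(0,2H]$. Transversality bounds $t_j$ away from zero, so a limit would give $z\in P_{2H}$.

By compactness, select finitely many such sections $S_i\subset U_{z_i}$, with parameters $\varrho_i$, so that each $w\in Y$ has a visit with $|s|<H$ and $\|\phi_sw-z_i\|<\varrho_i$.

For $\alpha\in(1,2)$, define recursively
$$O_i^\alpha\triangleq\{w\in S_i\mid\|w-z_i\|<\alpha\varrho_i,\ \ \phi_sw\notin O_j^\alpha\ \ \forall j<i,\ \forall|s|<\alpha H\}.$$
Call a visit *$\alpha$-selected* if $\phi_sw\in O_i^\alpha$. Distinct $\alpha$-selected visits are more than $H$ apart. Each $w\in Y$ has one with $|s|<3H$, because the visit found above is either selected or lies within $2H$ of a selected visit.

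Call $\alpha$ *singular* for $w$ if some visit of $w$ has $\|\phi_sw-z_i\|=\alpha\varrho_i$, or if two visits of $w$ are exactly $\alpha H$ apart. This property depends only on the orbit.

If $\alpha$ is not singular for $w\in S_i$, then the indicator function of $O_i^\alpha$ is constant near $w$ in $S_i$. The proof is by induction on $i$. The radius condition is locally constant. The point $w$ has finitely many visits to earlier sections with $|s|\le\alpha H$, and none has $|s|=\alpha H$. Each continues to nearby points, where it keeps its status by the induction hypothesis. Since $O_j^\alpha$ has compact closure in $S_j$, sufficiently close points have no other selected visits to earlier sections in this time range. This proves the claim.

All visits of all points are described by countably many Lipschitz time functions, defined on open subsets of $K$. Hence every singular value for $w$ is the value at $w$ of one of countably many Lipschitz functions. Consider the tuples $(\alpha_0,\dots,\alpha_q)$ whose entries are all singular for a common $w$. They lie in a countable union of Lipschitz images of subsets of $\mathbb R^q$, which has measure zero in $\mathbb R^{q+1}$.

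Select a tuple in $(1,2)^{q+1}$ outside this set, and let
$$G_i\triangleq\bigcup_{l=0}^q\operatorname{int}_{S_i}O_i^{\alpha_l}.$$
There are at most $q+1$ visits to the sets $G_i$ in a closed interval of length $H$. For each $w\in Y$, some $\alpha_l$ is not singular, so $w$ visits some $G_i$ with $|s|<3H$.

All points near $w$ visit a fixed compact subset of that $G_i$ with $|s|<3H$. Finitely many such compact subsets serve all of $Y$. Select $\varphi_i$ with compact support in $G_i$ and equal to one on these subsets. ∎

## VI. Analysis of the floor

**Theorem 1.** *Provided Assumptions 1 and 2 hold,*
$$\mathcal E=\sup_{w\in K}\Lambda_s(w).\tag{10}$$
*Conversely, if the generator violates Assumption 2, then there exist a model (1) with that generator and $n=m=1$, a domain satisfying Assumption 1, and a quadratic cost for which $\mathcal E>\sup_K\Lambda_s$.*

*Proof.* The schedules defined by a policy are synchronous. Hence Proposition 1 gives $\mathcal E\ge\sup_K\Lambda_s$.

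For the reverse inequality, fix $\eta>\sup_K\Lambda_s$ and take $M$, $C_0$, and $k_w$ from Lemma 2. Let $\bar r$ bound $r$ for $e\in\mathcal B$ and $\|\mu\|\le M+1$, and let $N\triangleq13(q+1)+1$. For every $H>0$, a policy will be constructed with
$$J_H(\mu)\le\eta H+N^2(C_0+1)+\bar r.\tag{11}$$
The constants do not depend on $H$. Therefore (6) and Proposition 1 give $\mathcal E\le\eta$ as $H\to\infty$.

*Step 1: Short closed orbits.* For each orbit $\gamma\subset P_{2H}$, the schedule $k_w$ of one point $w\in\gamma$ defines a continuous feedback on $\mathcal B\times\gamma$. Approximate it by a polynomial. By (9) and (P), for references starting in some neighborhood of $\gamma$, this polynomial has the following property:

$(*)$ On $[0,H]$ it is inward and bounded by $M+1$, and its cost on $[0,\tau]$ is at most $\eta\tau+C_0+1$ for all $\tau\le H$.

In a compact Hausdorff space, every neighborhood of a component contains an open and closed neighborhood of that component [10, Sec. 6.1]. By Assumption 2, $P_{2H}$ therefore splits into finitely many disjoint, relatively open and closed pieces, each contained in one of the above neighborhoods. The pieces are invariant because orbits are connected.

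Let $\mu_P$ be a smooth function that agrees with the appropriate polynomial near each piece. Then $\mu_P$ satisfies $(*)$ for all references starting in some open set $O\supset P_{2H}$. If $P_{2H}$ is empty, take $O=\emptyset$ and $\mu_P=0$.

*Step 2: Schedules attached to sections.* Let $Y\triangleq K\setminus O$. For $z\in Y$, let $\tilde k_z(t,e)\triangleq k_{\phi_{-6H}z}(t+6H,e)$ for $|t|\le6H$. By (9) and (P), $z$ has a neighborhood $U_z$ with the following property. Along $\phi_tw'$, for $w'\in U_z$ and $|t|\le6H$, the feedback $\tilde k_z$ is inward and costs at most $\eta\tau+C_0+1$ on each subinterval of length $\tau$. Apply Lemma 3, and write $k_i\triangleq\tilde k_{z_i}$.

*Step 3: The policy.* The visits compete for control through scores. This device adapts the weighted Voronoi tilings of [13].

Select distinct numbers $a_i\in[1/48,1/36]$. Assign to each visit $(i,s)$ of $w$ the score
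$$c_{i,s}(w)\triangleq\varphi_i(\phi_sw)-a_is^2/H^2,$$
and assign to $\mu_P$ the constant score $c_P\triangleq1/2$. Let $c^*(w)$ be the largest score. For a number $\vartheta\in(0,1/4)$ to be selected, give a competitor with score $c$ a weight proportional to $\max\{c-c^*(w)+\vartheta,0\}$. Normalize the weights $\chi_P,\chi_{i,s}$ to have sum one, and define
$$\mu(e,w)\triangleq\chi_P(w)\mu_P(e,w)+\sum_{(i,s)}\chi_{i,s}(w)\,k_i(-s,e),\tag{12}$$
where the sum is over visits of positive weight.

A visit of positive weight has score above $1/4$. Hence it satisfies $\varphi_i(\phi_sw)>1/4$ and $|s|<6H$, so $k_i(-s,\cdot)$ is inward at $w$. If $w\in Y$, Lemma 3(c) gives $c^*(w)\ge3/4$, so $\chi_P(w)=0$. Thus (12) is a convex combination of maps that are inward at $w$, bounded by $M+1$, and uniformly Lipschitz in $e$.

The supports of the $\varphi_i$ are compact. Near any $w$, the visits with score at least $1/4$ are therefore continuations of the finitely many visits of $w$ with $|s|\le6H$. Their scores vary continuously, and the continuations of visits with $|s|=6H$ have weight zero. Hence $\mu$ is continuous, and is a policy.

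*Step 4: The cost.* Fix $w\in K$ and let $t\in[0,H]$. A visit $(i,s)$ of $w$ is a visit $(i,s-t)$ of $\phi_tw$, with score
$$\varphi_i(\phi_sw)-a_i(s-t)^2/H^2.$$
It can receive positive weight only if $\varphi_i(\phi_sw)>0$ and $s\in(-6H,7H)$. By Lemma 3(b), there are at most $N$ such competitors, including $\mu_P$.

The difference of two of their scores is a polynomial in $t$. For visits to different sections, or for a visit and $\mu_P$, it is quadratic, with leading coefficient in a fixed finite set of nonzero numbers. For two visits to the same section, it is linear, with slope of magnitude at least $4a_i/H$ by Lemma 3(a).

Consequently, $\vartheta$ can be selected, independently of $w$, so that the times at which some two scores differ by less than $\vartheta$ have total measure at most one. These times cost at most $\bar r$. Each pair of competitors contributes at most two intervals of such times, so the rest of $[0,H]$ consists of at most $N^2$ intervals.

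On each remaining interval, one fixed competitor has weight one. The applied feedback is either $\mu_P$, with the reference in $O$, or $k_i(t-s,e)$, with reference $\phi_{t-s}(\phi_sw)$ and $\phi_sw\in U_{z_i}$. By Steps 1 and 2, an interval of length $\tau$ costs at most $\eta\tau+C_0+1$, whatever the error at its start. Summation gives (11), and (10) follows.

*Step 5: The converse.* Suppose that a component $Z$ of $P_\ell$ contains distinct orbits $\gamma_+$ and $\gamma_-$. Let $\psi_0:K\to[-1,1]$ be Lipschitz and equal to $\pm1$ on $\gamma_\pm$. For $T\ge2$, let $\psi\triangleq\frac1T\int_0^T\psi_0\circ\phi_t\,dt$, extended to a Lipschitz function on $\mathbb R^q$. Then $\psi=\pm1$ on $\gamma_\pm$, and $|\dot\psi|\le2/T$ along orbits in $K$. Define
$$\Sigma\triangleq\big(\{-1\}\times[-1,\tfrac12]\big)\cup\big(\{1\}\times[-\tfrac12,1]\big),\qquad A(e,w)\triangleq\operatorname{dist}\big((e,\psi(w)),\Sigma\big).$$
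Take $D=1$, $\mathcal B=[-2,2]$, and $r=e^2/T+\mu^2$. Assumption 1 holds with $\mu_0=-A-e$.

Given $w$, let $\bar y(t)$ be the sign of $\psi(\phi_sw)$ at the last time $s\le t$ with $|\psi(\phi_sw)|\ge1/2$. Let $\bar y(t)=1$ if there is no such time. Then $A(\bar y(t),\phi_tw)=0$, the switches of $\bar y$ are at least $T/2$ apart, and $\bar y$ has every period of $w$.

Let $y$ be the convolution of $\bar y$ with a fixed mollifier supported in $[-1/2,1/2]$. For $c>\sup|\dot y|$, the feedback $-A+\dot y-c(e-y)$ is a synchronous schedule under which $e-y\to0$ uniformly. The limiting control $\dot y-A(y,\phi_tw)$ is bounded independently of $T$ and vanishes except within $1/2$ of a switch. Hence $\sup_K\Lambda_s=O(1/T)$.

It suffices to show that every policy has $\bar J\ge(2+4\ell)^{-2}$. Suppose instead that $\bar J(\mu)=a^2$ with $a\ge0$ and $(1+2\ell)a<1/2$. Consider $w\in Z$, a period $p\le\ell$ of $w$, and a $p$-periodic closed-loop solution. The mean of $|\mu|$ is at most $a$. Since $A\ge0$ and $\dot e$ has mean zero, the mean of $A$ is also at most $a$.

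Thus $A\le a$ at some time, and $e$ varies by at most $2a\ell$. The solution stays within $1/2$ of $+1$ or within $1/2$ of $-1$. Over $\gamma_\pm$, the definition of $\Sigma$ forces the sign $\pm$.

For $w\in Z$ and a period $p\in[\ell/2,\ell]$, let $\Pi_{w,p}:\mathcal B\to\mathcal B$ be the closed-loop time-$p$ map. It is increasing, and $\Pi_{w,p}(0)\ne0$ by the previous paragraph. The sign of $\Pi_{w,p}(0)$ does not depend on $p$, because these maps are either iterates of one increasing map or belong to one autonomous scalar flow.

By compactness of the set of pairs $(w,p)$, this sign partitions $Z$ into two closed sets. A positive sign gives a fixed point in $(0,2]$, which is impossible over $\gamma_-$. Similarly, a negative sign is impossible over $\gamma_+$. Both sets are therefore nonempty, which contradicts the connectedness of $Z$. Hence $\mathcal E\ge(2+4\ell)^{-2}>\sup_K\Lambda_s$ for large $T$. ∎

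The right side of (10) still involves feedback. It reduces to an open-loop quantity if trajectories of the model can be tracked.

A *trajectory* for $w$ is a pair $(y,v)$, with $v$ continuous, that satisfies $\dot y=A(y,\phi_tw)+D(y,\phi_tw)v$ for $t\ge0$. Its initial state is free. It is *synchronous* if it has every period of $w$. Define
$$\lambda_s\triangleq\inf_{\mathcal S}\ \sup_{w\in K}\ \inf_{(y,v)}\ \limsup_{T\to\infty}\frac1T\int_0^Tr(y,v)\,dt.\tag{13}$$
Here $\mathcal S$ ranges over nonempty compact subsets of $\mathbb R^n\times\mathbb R^m$, and $(y,v)$ ranges over synchronous trajectories for $w$ with values in $\mathcal S$. Let $\lambda$ be the same quantity without synchrony. It is the optimal worst-case average cost attainable with uniformly bounded signals.

**Assumption 3.** There exist domains $\mathcal B_\rho$, $\rho>0$, of the type in Section II, each homeomorphic to a closed ball, and a locally Lipschitz function $\kappa(e,y,v,w)$ with $\kappa(y,y,v,w)=v$. For each compact $\mathcal S$ there exists $\rho_{\mathcal S}$ such that, for $\rho\ge\rho_{\mathcal S}$:

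(a) The map $\kappa(\cdot,y,v,w)$ is inward on $\mathcal B_\rho$ at $w$, for all $(y,v)\in\mathcal S$ and $w\in K$.

(b) For every trajectory with values in $\mathcal S$, the feedback $\kappa(e,y(t),v(t),\phi_tw)$ yields $e(t)-y(t)\to0$, uniformly in $e(0)\in\mathcal B_\rho$.

*Remark 4.* In the setting of [1], suppose that $g$ is constant and that, for some locally Lipschitz $\alpha$ and some $P\succ0$, the field $f_\alpha\triangleq\hat f+g\alpha$ satisfies
$$(x-x')^TP\big(f_\alpha(x)-f_\alpha(x')\big)\le-\|x-x'\|^2.$$
Then Assumption 3 holds with $\mathcal B_\rho=\{e^TPe\le\rho\}$ and $\kappa=v+\alpha(e+x_d)-\alpha(y+x_d)$.

**Theorem 2.** *Let $\mathcal E_\rho$ denote the floor on $\mathcal B_\rho\times K$. Provided Assumptions 2 and 3 hold, $\mathcal E_\rho\to\lambda_s$ as $\rho\to\infty$. If a set $\mathcal S$ attains the outer infimum in (13), then $\mathcal E_\rho=\lambda_s$ for all $\rho\ge\rho_{\mathcal S}$.*

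*Proof.* Let $\mu$ be a policy on $\mathcal B_\rho\times K$. Every $w$ has a synchronous closed-loop trajectory, for the following reasons.

- If the orbit of $w$ is not closed, any trajectory qualifies.
- If $w$ has least period $p$, Brouwer's theorem gives a fixed point of the time-$p$ map.
- If $w$ is an equilibrium, the fixed-point sets of the time-$2^{-j}$ maps are nonempty, compact, and nested. A common point is a closed-loop equilibrium.

These trajectories lie in one compact set and have average cost at most $\bar J(\mu)$. Hence $\mathcal E_\rho\ge\lambda_s$.

Conversely, fix $\mathcal S$ and $\rho\ge\rho_{\mathcal S}$. Freezing $(y,v)\in\mathcal S$ in $\kappa$ gives a policy, so Assumption 1 holds. For each synchronous trajectory in $\mathcal S$, the feedback $\kappa(e,y(t),v(t),\phi_tw)$ is a synchronous schedule. By Assumption 3(b) and uniform continuity, its average cost in (8) equals that of $(y,v)$. Theorem 1 therefore bounds $\mathcal E_\rho$ by the supremum in (13) for this $\mathcal S$. Both claims follow. ∎

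The dependence on closed orbits can be removed by a change in the network inputs.

**Corollary 1.** *Replace $w$ by $(w,\xi)$, where $\xi$ is the state of two unit-amplitude oscillators with irrational frequency ratio, and $A$ and $D$ do not depend on $\xi$. Let the basis be $C^1$-dense in the enlarged variables. Then, for every generator, the floor equals $\sup_K\Lambda$ under Assumption 1, and $\mathcal E_\rho\to\lambda$ under Assumption 3.*

*Proof.* The enlarged generator has no closed orbits. Hence Assumption 2 holds, and all schedules and trajectories are synchronous. Apply Theorems 1 and 2. ∎

## VII. Example

Consider the plant with state $(x_1,x_2,x_3)\in\mathbb C\times\mathbb R\times\mathbb R^q$ given by
$$\dot x_1=\mathrm i\Omega x_1+u_1,\qquad\dot x_2=-x_2+|x_1|^2-\theta,\qquad\dot x_3=u_2.$$
The reference is $x_d=(0,0,w)$, where $\dot w=h(w)$ is any generator satisfying Assumption 2. The true parameter is $\theta=0$, so the matching condition of [1] holds. With an estimate $\hat\theta>0$, the identified error model is
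$$\dot e_1=\mathrm i\Omega e_1+\mu_1,\qquad\dot e_2=-e_2+|e_1|^2-\hat\theta,\qquad\dot e_3=\mu_2.$$
Let $R=I$ and $Q=|e_1|^{2a}+e_2^2+\|e_3\|^2$, where $a\ge1$ is an integer.

Assumption 3 holds with
$$\kappa=(v_1-e_1+y_1,\ v_2-e_3+y_3),\qquad b=|e_1|^4+e_2^2+\|e_3\|^2-\rho.$$
Indeed, the sets $\mathcal B_\rho$ are convex, and for $(y,v)\in\mathcal S$,
$$\dot b\le-3|e_1|^4-e_2^2-2\|e_3\|^2+O\big(|e_1|^3+|e_2|+\|e_3\|\big).$$
This is negative on the boundary for large $\rho$. The differences $e_1-y_1$ and $e_3-y_3$ decay exponentially, and $e_2-y_2$ is the output of a stable filter with a decaying input.

Define the detuning $\Delta(w)$ as follows. It is $0$ if the orbit of $w$ is not closed, $\operatorname{dist}(\Omega,\frac{2\pi}p\mathbb Z)$ if $w$ has least period $p$, and $|\Omega|$ if $w$ is an equilibrium. Let $\Delta\triangleq\sup_K\Delta(w)$.

**Proposition 2.** *For all $\rho$ above a threshold that does not depend on $h$ or $K$,*
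$$\mathcal E_\rho=\min_{s\ge0}\big\{s^a+\Delta^2s+(s-\hat\theta)^2\big\}.\tag{14}$$

*Proof.* For a bounded trajectory, let $s$ be the mean of $|y_1|^2$ on $[0,T]$. The mean of $y_2$ is $s-\hat\theta+O(1/T)$. By Jensen's inequality, the mean of $Q$ is at least $s^a+(s-\hat\theta)^2-O(1/T)$.

If the orbit of $w$ is closed and the trajectory is synchronous, take $T$ to be a period. Since $v_1=\dot y_1-\mathrm i\Omega y_1$, Parseval's identity bounds the mean of $|v_1|^2$ below by $\Delta(w)^2s$. Hence, in all cases, the average cost is at least the minimum in (14) with $\Delta(w)$ in place of $\Delta$.

Equality is attained by
$$y=(\sqrt s\,\exp(\mathrm i\nu t),\ s-\hat\theta,\ 0),\qquad v=(\mathrm i(\nu-\Omega)y_1,\ 0),$$
where $s\in[0,\hat\theta]$ is the minimizer and $\nu$ is a frequency nearest to $\Omega$ among those compatible with the periods of $w$. Since $|\nu-\Omega|\le|\Omega|$, these trajectories lie in a compact set that depends only on $\Omega$ and $\hat\theta$. The minimum in (14) is continuous and nondecreasing in $\Delta$, so Theorem 2 gives the claim. ∎

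For the quadratic cost $a=1$, take $\hat\theta=1$ and $\Omega=\sqrt2$. Let $K$ be the closure of the reference $(\exp(\mathrm it),\exp(\mathrm i\omega t))$. Then
$$\mathcal E_\rho=\frac34+\frac{\Delta^2}2-\frac{\Delta^4}4,\qquad\Delta=\operatorname{dist}\big(\sqrt2,\ \mathbb Z+\omega\mathbb Z\big).$$
If $\omega$ is irrational, then $\Delta=0$. If $\omega$ is rational with reduced denominator $l$, then $0<\Delta\le1/(2l)$. The floor is therefore continuous at every irrational $\omega$ and discontinuous at every rational $\omega$. The optimal average cost is $\lambda=3/4$ for all $\omega$.

For $a=3$, the effect persists under arbitrarily small identification errors. If $0<2\hat\theta\le\Delta^2$, then (14) equals $\hat\theta^2$. With the oscillator of Corollary 1, the detuning is zero and the floor is at most $\hat\theta^3$. The ratio of the two floors is unbounded as $\hat\theta\to0$.

## VIII. Conclusion

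The smallest uniform BE attainable with an identified tracking model is determined, for admissible actors and separately weighted critics. Under Assumptions 1 and 2, replacing time by the reference state imposes exactly one constraint on the worst-case average cost: the feedback must repeat when the reference repeats. Assumption 2 characterizes the generators for which this holds for all models of the form (1). An auxiliary two-frequency input removes the constraint.

The results concern the objective of [1] for a fixed identified model, and make no claim about convergence of the update laws. If the actor and the critic share their weights, $\mathcal E$ is the exact floor of the signed BE, but is only shown to be a lower bound for the absolute BE. The exact absolute floor with shared weights, the floor over continua of closed orbits, and the rate of convergence in (5) remain open.
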